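# Estimating the Mean of a Random Vector by Expanding a Square

Claude

*Autonomous unpublished manuscript*

**Abstract** − A short proof is given of the dimension-free bound of Shawe-Taylor and Cristianini on the distance between the empirical and true means of a bounded random vector, with the original constants. The proof expands a squared norm and applies Hoeffding's scalar lemma to the cross term. The lemma is proved as well, so no concentration theorem is assumed. A more careful expansion gives the best possible bound on the exponential moments of the squared error that holds for all sample sizes.

## 1 Introduction

Kernel methods often replace the mean of a distribution in feature space by a sample average. Shawe-Taylor and Cristianini [10, Theorem 3] showed that for $\ell$ points in a ball of radius $R$ the resulting error is at most $(R/\sqrt{\ell})(2+\sqrt{2\ln(1/\delta)})$ with probability at least $1-\delta$, whatever the dimension. Their results on higher moments, novelty detection and minimax classification all rest on this theorem.

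Their proof has two halves. McDiarmid's inequality [6] keeps the error near its expectation, and symmetrisation bounds that expectation. The version now standard replaces symmetrisation by a variance calculation, which lowers the leading 2 to 1; see Tolstikhin *et al.* [11, Proposition A.1]. It still leaves the concentration to McDiarmid's inequality. Another short route, due to Rakhlin and Sridharan [8], combines a regret bound for projected gradient descent with the Azuma–Hoeffding inequality.

We work instead with the *squared* error. When a point is added to the sample, the squared norm of the centred sum changes by a bounded term and a term linear in the new point. Hoeffding's lemma [3] turns the linear term back into a multiple of the old squared norm. Iterating this one inequality proves the whole theorem.

The device of absorbing such a term into a time-varying weight is not new. Liu *et al.* [5, Theorem 3.3 and Corollary 3.4] use it to analyse stochastic gradient methods, following Chung and Lu [1] and Harvey *et al.* [2], and theirs is the closest argument we know. In one dimension, the function we track is that of Robbins' normal mixture [9]. Our contribution is to show that these weights, with Hoeffding's lemma applied to the uncentred vector, give exactly the bound of [10] in a few lines.

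Section 2 contains the complete proof. Section 3 improves the constant and passes to higher moments. Section 4 compares the proof with the earlier ones, and Section 5 concludes.

## 2 Base Result

We use a single fact about real random variables, and include its usual proof.

**Lemma 1** *(Hoeffding [3]) If $U$ is a random variable with $|U|\le c$, then $\mathbb{E}\,e^{U-\mathbb{E}U}\le e^{c^2/2}$.*

**Proof.** The function $h(\lambda)=\ln\mathbb{E}\,e^{\lambda U}$ satisfies $h(0)=0$, $h'(0)=\mathbb{E}U$ and

$$h''(\lambda)=\frac{\mathbb{E}[U^2e^{\lambda U}]}{\mathbb{E}[e^{\lambda U}]}-h'(\lambda)^2\le c^2 .$$

By Taylor's theorem, $h(1)\le\mathbb{E}U+c^2/2$. ■

Let $\phi$ map the input space into a real Hilbert space of any dimension, with measurable kernel $\kappa(\mathbf{x},\mathbf{z})=\langle\phi(\mathbf{x}),\phi(\mathbf{z})\rangle$. Let $\mathbf{x}$ and the points of $S=\{\mathbf{x}_1,\ldots,\mathbf{x}_\ell\}$ be independent with distribution $P$, and suppose that $\|\phi(\mathbf{x})\|\le R$ almost surely. The case $R=0$ is trivial, so in all proofs we rescale to $R=1$. Write

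$$\mu=\mathbb{E}[\phi(\mathbf{x})],\qquad Y=\phi(\mathbf{x})-\mu,\qquad Z_k=\sum_{i=1}^k\big(\phi(\mathbf{x}_i)-\mu\big).$$

The error of the sample mean $\bar\phi_S=\frac1\ell\sum_{i=1}^\ell\phi(\mathbf{x}_i)$ is then $Z_\ell/\ell$.

For a fixed vector $\mathbf{a}$ and a real number $s>1$ we have

$$\begin{aligned}
\mathbb{E}\exp\frac{\|\mathbf{a}+Y\|^2}{2s}
&\le \exp\left(\frac{\|\mathbf{a}\|^2+4}{2s}\right)\mathbb{E}\exp\frac{\langle\mathbf{a},Y\rangle}{s}\\
&\le \exp\left(\frac{\|\mathbf{a}\|^2+4}{2s}+\frac{\|\mathbf{a}\|^2}{2s^2}\right)\\
&\le e^{2/s}\exp\frac{\|\mathbf{a}\|^2}{2(s-1)} .
\end{aligned}\tag{1}$$

The first line expands the square and uses $\|Y\|\le2$. The second is Lemma 1 with $U=\langle\mathbf{a},\phi(\mathbf{x})\rangle/s$ and $c=\|\mathbf{a}\|/s$. The third uses $1/s+1/s^2\le1/(s-1)$.

Fix a real $m>0$. Since $\mathbf{x}_k$ is independent of the earlier points, we may average over it using (1) with $\mathbf{a}=Z_{k-1}$ and $s=m+k$. Do this for $k=\ell,\ell-1,\ldots,1$. Each step costs a factor of at most $e^{2/m}$, and $Z_0=0$, so

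$$\mathbb{E}\exp\frac{\|Z_\ell\|^2}{2(m+\ell)}\le e^{2/m}\,\mathbb{E}\exp\frac{\|Z_{\ell-1}\|^2}{2(m+\ell-1)}\le\cdots\le e^{2\ell/m}.\tag{2}$$

Given $t>0$, choose $m=2\ell/t$, so that $m+\ell=\ell(2+t)/t$. Markov's inequality and (2) give

$$P\left\{\|Z_\ell\|>(2+t)\sqrt{\ell}\right\}\le\exp\left(t-\frac{t(2+t)}{2}\right)=e^{-t^2/2}.\tag{3}$$

Taking $t=\sqrt{2\ln(1/\delta)}$ completes the proof of the theorem.

**Theorem 2** *(Shawe-Taylor and Cristianini [10]) Suppose that $\|\phi(\mathbf{x})\|\le R$ almost surely under $P$, and that $S$ consists of $\ell$ independent draws from $P$. For every $\delta\in(0,1)$, the inequality*

$$\left\|\bar\phi_S-\mathbb{E}[\phi(\mathbf{x})]\right\|\le\frac{R}{\sqrt{\ell}}\left(2+\sqrt{2\ln\frac1\delta}\right)\tag{4}$$

*holds with probability at least $1-\delta$.*

The two terms of (4) can be read off from (1). The leading 2 is the bound on $\|Y\|$. The coefficient of the logarithm comes from the cross term, where only the smaller bound $\|\phi(\mathbf{x})\|\le1$ enters.

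## 3 First Applications

Nothing in this section is needed for Theorem 2. We first show that the method loses nothing against the improved constant of [11]. If the crude estimate $\|Y\|\le 2$ is avoided, the exponential moments of the normalised squared error are bounded by those of the square of a single standard Gaussian.

**Proposition 3** *In the setting of Theorem 2, with $R>0$, every $\theta\in(0,1)$ satisfies*

$$\mathbb{E}\exp\frac{\theta\ell\,\|\bar\phi_S-\mu\|^2}{2R^2}\le\frac{1}{\sqrt{1-\theta}} .\tag{5}$$

*No smaller right hand side is valid for all $\ell$ and $P$.*

**Proof.** Expanding $\|Y+\mu\|^2\le1$ gives $\|Y\|^2\le1-\|\mu\|^2-2\langle\mu,Y\rangle$, and therefore

$$\|\mathbf{a}+Y\|^2\le\|\mathbf{a}\|^2+1-\|\mu\|^2+2\langle\mathbf{a}-\mu,Y\rangle .$$

For $s>1$, Lemma 1 with $U=\langle\mathbf{a}-\mu,\phi(\mathbf{x})\rangle/s$ now yields

$$\begin{aligned}
\mathbb{E}\exp\frac{\|\mathbf{a}+Y\|^2}{2s}
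&\le\exp\left(\frac1{2s}\left(\|\mathbf{a}\|^2+1-\|\mu\|^2+\frac{\|\mathbf{a}-\mu\|^2}{s}\right)\right)\\
&\le e^{1/(2s)}\exp\frac{\|\mathbf{a}\|^2}{2(s-1)} .
\end{aligned}$$

The last step uses $\|\mathbf{a}-\mu\|^2/s\le\|\mathbf{a}\|^2/(s-1)+\|\mu\|^2$, which is a rearrangement of $\|\mathbf{a}+(s-1)\mu\|^2\ge0$. Iterating as in (2), we obtain

$$\mathbb{E}\exp\frac{\|Z_\ell\|^2}{2(m+\ell)}\le\exp\left(\frac12\sum_{k=1}^\ell\frac1{m+k}\right)\le\exp\left(\frac12\int_m^{m+\ell}\frac{du}{u}\right)=\sqrt{\frac{m+\ell}{m}} .$$

The choice $m=\ell(1-\theta)/\theta$ gives (5).

For the last claim, let $\phi(\mathbf{x})=\pm1$ with equal probability. Then $Z_\ell/\sqrt\ell$ converges in distribution to a standard Gaussian $G$. By Fatou's lemma, the lower limit of the left hand side of (5) is at least $\mathbb{E}\,e^{\theta G^2/2}=(1-\theta)^{-1/2}$. ■

**Corollary 4** *In the setting of Theorem 2, every $t>0$ satisfies*

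$$P\left\{\|\bar\phi_S-\mu\|>\frac{R}{\sqrt\ell}(1+t)\right\}\le(1+t)e^{-t}\,e^{-t^2/2}.\tag{6}$$

**Proof.** Put $r=1+t$ and $\theta=1-1/r^2$. By (5) and Markov's inequality, the probability is at most $re^{-(r^2-1)/2}$, which is the stated bound. ■

At the same threshold, the argument through McDiarmid's inequality gives $e^{-t^2/2}$. The bound (6) is smaller by the factor $(1+t)e^{-t}<1$.

As observed in [10], a moment of order $d$ is a mean for the kernel $\kappa^d$. The improved constant therefore passes to all moments.

**Corollary 5** *In the setting of Theorem 2, fix an integer $d\ge1$. With probability at least $1-\delta$,*

$$\left\|\frac1\ell\sum_{i=1}^\ell\phi(\mathbf{x}_i)^{\otimes d}-\mathbb{E}\left[\phi(\mathbf{x})^{\otimes d}\right]\right\|\le\frac{R^d}{\sqrt\ell}\left(1+\sqrt{2\ln\frac1\delta}\right),$$

*where the norm is that of the Hilbert tensor product, which for $d=2$ is the Frobenius norm.*

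**Proof.** Apply Corollary 4 with $t=\sqrt{2\ln(1/\delta)}$ to the feature map $\mathbf{x}\mapsto\phi(\mathbf{x})^{\otimes d}$, whose norm is $\|\phi(\mathbf{x})\|^d\le R^d$. ■

## 4 Earlier Proofs

We compare complete arguments, counting the proof of any concentration theorem that they quote. The proof in Section 2 has the same three steps as the usual proof of Hoeffding's inequality for real numbers: Lemma 1, averaging over one point at a time, and Markov's inequality. McDiarmid's inequality and the Azuma–Hoeffding inequality are proved by these steps too. The table lists what each route needs in addition.

| Route | Needed beyond the three scalar steps |
|---|---|
| Shawe-Taylor and Cristianini [10] | Bounded differences of the error; its Doob martingale; the conditional ranges of the increments; a second sample; Rademacher signs; a second moment calculation; Jensen's inequality |
| Standard version [11] | Bounded differences of the error; its Doob martingale; the conditional ranges of the increments; a second moment calculation; Jensen's inequality |
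| Rakhlin and Sridharan [8] | An auxiliary gradient descent sequence; the contraction property of projection; a telescoping regret bound; duality to recover the norm |
| Section 2 | Expansion of one square; the inequality $1/s+1/s^2\le1/(s-1)$ |

Rakhlin and Sridharan state their bound for centred increments in the unit ball. Their argument gives (4) once the step size is rescaled and Lemma 1 is applied to the uncentred inner products.

Each of the first three routes builds an auxiliary scalar martingale, and then needs a second argument to bound the gap between that martingale and the error. Section 2 needs neither, because its recursion acts on the error itself.

There are also inequalities designed for vector-valued martingales, notably that of Pinelis [7] and its recent refinements by Juškevičius and Šileikis [4]. These rest on a differential analysis of functions such as $\cosh\|\cdot\|$, and their Hoeffding-type statements use a bound on the centred increments. Here that bound may be close to $2R$. Quoting them therefore gives the exponent $-r^2/8$ at the threshold $rR/\sqrt\ell$, which does not imply (4) for small $\delta$. The estimates of Liu *et al.* [5] are likewise stated in terms of the norm of the centred noise, with constants too large for (4).

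Finally, the scalar content of the proof cannot be removed, since Theorem 2 implies Hoeffding's inequality for identically distributed variables. Let $\phi$ take values in $[-1,1]$, fix $\epsilon>0$ and put $p=P\{\bar\phi_S-\mu>\epsilon\}$. Pooling $N$ independent samples and applying the theorem gives

$$p^N\le\exp\left(-\tfrac12\big(\epsilon\sqrt{N\ell}-2\big)^2\right)$$

for all large $N$. Taking $N$th roots and letting $N\to\infty$ gives $p\le e^{-\ell\epsilon^2/2}$.

## 5 Conclusions

The bound of Shawe-Taylor and Cristianini follows from the proof of the scalar Hoeffding inequality once the exponential of the sum is replaced by the exponential of its squared norm. The geometry of the feature space enters only through the expansion of a square and the Cauchy–Schwarz inequality, which explains why the dimension plays no part. The same recursion gives the optimal bound (5), and with it a tail estimate strictly stronger than the one obtained from bounded differences.
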